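\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{xspace}
\usepackage{tikz}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newcommand{\outP}{$\mathcal{P}$\xspace}
\newcommand{\outN}{$\mathcal{N}$\xspace}
\newcommand{\gr}{\mathcal{G}}
\newcommand{\CGG}{\textsc{Closed Geodetic Game}\xspace}
\newcommand{\NK}{\textsc{Node Kayles}\xspace}
\DeclareMathOperator{\mex}{mex}
\DeclareMathOperator{\Br}{Br}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}[theorem]
\newtheorem{notation}[theorem]{Notation}

\title{The Closed Geodetic Game on cographs: parity and hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The \emph{geodetic closure} of a vertex set $S$ consists of $S$ and the vertices on shortest paths between two of its members. In \CGG, two players take turns enlarging an initially empty set by a vertex outside its closure, and the last player to move wins.

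Dailly, Gahlawat and Myint computed the Sprague-Grundy values of complete graphs, stars and complete bipartite graphs, and gave polynomial-time algorithms for block graphs and cacti. We study how far such results can be extended.

We prove that deciding the winner is PSPACE-complete on cographs, even on those with a universal vertex. Hence, unless $\mathrm{P}=\mathrm{PSPACE}$, the game cannot be solved in polynomial time on distance-hereditary graphs, which generalize block graphs, or on graphs of clique-width two. In contrast, a cograph on $n$ vertices with no induced $4$-cycle has Sprague-Grundy value $n \bmod 2$, and cographs of bounded clique number can be solved in polynomial time. The reduction uses a family of cographs on $n$ vertices with Sprague-Grundy value $n^{\log_5 2}$.
\end{abstract}

\section{Introduction}

\subsection{A history of the game}

All graphs in this paper are finite and simple. For a set $S$ of vertices of a graph $G$, the \emph{geodetic closure} $(S)$ is the union of $S$ and of all shortest paths with both ends in $S$. Games built on this operation go back to Harary~\cite{harary}. We consider \CGG, due to Buckley and Harary~\cite{buckley} and also known as the \emph{closed interval game}. The set $S$ is initially empty, and each move selects a vertex outside $(S)$ and adds it to $S$. A player who cannot move loses.

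Buckley and Harary solved the game on several families of graphs, and Ara\'ujo \emph{et al.}~\cite{araujo24} gave an algorithm for trees. Dailly, Gahlawat and Myint~\cite{dailly} then obtained results of two kinds. The first are formulas: the Sprague-Grundy value of a complete graph or a star is the parity of its order, and that of $K_{m,n}$, for $m,n\geq 2$, is $0$ or $2$ according to the parity of $m+n$. The second are polynomial-time algorithms for block graphs and cacti, which split positions into independent parts. They asked which other graphs are governed by parity, and which other classes can be solved by decomposition.

\subsection{Cographs and related games}

Complete graphs, stars and complete bipartite graphs are all \emph{cographs}, that is, graphs with no induced path on four vertices. Cographs are a natural test for both questions. They are exactly the graphs built from single vertices by disjoint unions and joins~\cite{corneil}, and their shortest paths have at most two edges. Like block graphs, they are \emph{distance-hereditary}: all their induced paths are shortest paths. Moreover, \NK~\cite{bodlaender} and the $P_3$-game~\cite{hon} can be solved on them in polynomial time.

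The known lower bounds concern variants of \CGG. The \emph{hull game}, where the convex hull replaces the geodetic closure, is PSPACE-complete~\cite{araujo24}. So is an optimization variant of \CGG, where one player tries to end the game within a given number of moves, on graphs of diameter four~\cite{araujo26}. Costa, Almeida and Sampaio~\cite{costa} extended the hardness of the hull game to convexities defined by induced paths. They recorded the PSPACE-hardness of \CGG itself, on general graphs, as an open problem.

Our main result is that \textbf{\CGG is PSPACE-complete on cographs with a universal vertex} (Theorem~\ref{thm-main}). The input is just the graph, with no vertex selected in advance. These graphs have clique-width at most two and diameter at most two. Since they are distance-hereditary, the polynomial-time result for block graphs does not extend to that class unless $\mathrm{P}=\mathrm{PSPACE}$.

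On the other hand, \textbf{the parity formula for complete graphs and stars holds for every cograph with no induced $C_4$} (Theorem~\ref{thm-parity}). Thus, one forbidden induced subgraph separates counting vertices from PSPACE-completeness.

We borrow one idea from the reductions for the hull game in~\cite{araujo24,costa}: the players are made to keep the selected set a clique. There, the source graph is an induced subgraph of the instance. This is not possible in a cograph, so we encode the source graph in Sprague-Grundy values. The encoding starts from the value $2$ of $K_{2,3}$, computed in~\cite{dailly}. Small positions with prescribed values were used earlier, for \textsc{Undirected Geography}, by Burke, Ferland and Teng~\cite{burke}.

\subsection{Game definitions}

We use standard facts on impartial games~\cite{siegel}. The positions reachable in one move from a position are its \emph{options}. The \emph{Sprague-Grundy value} $\gr$ of a position, or \emph{value} for short, is the $\mex$ of the values of its options, that is, the least nonnegative integer missing from them. A position has outcome \outP (the second player wins) if its value is $0$, and outcome \outN otherwise. The value of a disjoint sum is the bitwise XOR, written $\oplus$, of the values of its terms.

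We write $(G,S)$ for the position on $G$ where $S$ has been selected, and $\gr(G)$ for $\gr(G,\emptyset)$. The disjoint union of two graphs is $A+B$, and the game on it is the disjoint sum of the games on $A$ and on $B$. The union of $r$ copies of $A$ is $rA$. The \emph{join} $A\vee B$ is obtained from $A+B$ by adding all edges between $A$ and $B$. We write $u\vee A$ when one side is a single vertex $u$. Cliques need not be maximal, and may be empty.

The interval $[a,b)$ is the set of integers $x$ with $a\leq x<b$. For a set $D$ of integers, $a\oplus D=D\oplus a=\{a\oplus d : d\in D\}$. If $m$ is a power of two and $a<m$, then $a\oplus[0,m)=[0,m)$ and $a\oplus[m,2m)=[m,2m)$.

\begin{notation}
The set of \emph{changes} of a graph $G$ is $\Delta(G)=\{\gr(G)\oplus\gr(G,\{v\}) : v\in V(G)\}$.
\end{notation}

Note that $\Delta(A+B)=\Delta(A)\cup\Delta(B)$.

\subsection{Structure of the paper}

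Section~\ref{sec-general} describes how the game behaves under unions and joins, and deduces an algorithm for cographs of bounded clique number. Section~\ref{sec-parity} proves the parity formula. In Section~\ref{sec-values}, we construct cographs with large values and with prescribed changes. These are the gadgets of the reduction, which is given in Section~\ref{sec-hardness}. Section~\ref{sec-future} lists open questions.

\section{General results on cographs}
\label{sec-general}

\begin{lemma}
\label{lem-closure}
In a cograph, a vertex belongs to $(S)$ if and only if it belongs to $S$ or has two non-adjacent neighbours in $S$.
\end{lemma}

\begin{proof}
A shortest path is induced, so it has at most two edges. Conversely, an induced path with two edges is a shortest path.
\end{proof}

If the selected set is a clique $K$, then every vertex $v\notin K$ can be selected. We say that this move \emph{extends} $K$ if $K\cup\{v\}$ is a clique, and that it \emph{breaks} $K$ otherwise. Let
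\[
\Br(G,K)=\{\gr(G,K\cup\{v\}) : v \text{ breaks } K\}.
\]
In particular, $\Br(G,\emptyset)=\emptyset$. The value $\gr(G,K)$ is the $\mex$ of $\Br(G,K)$ together with the values reached by extending moves. The sets $\Br$ are useful because they behave simply under both operations.

\begin{lemma}
\label{lem-rules}
Let $A$ and $B$ be cographs.
\begin{enumerate}
\item[(i)] If $K$ is a clique of $A$, then $\gr(u\vee A,K\cup\{u\})=\gr(A,K)$.
\item[(ii)] If $K$ is a clique of $A\vee B$, then
\[
\Br(A\vee B,K)=\Br(A,K\cap V(A))\cup\Br(B,K\cap V(B)).
\]
\item[(iii)] If $K$ is a nonempty clique of $A$, then
\[
\Br(A+B,K)=\big(\Br(A,K)\oplus\gr(B)\big)\cup\big(\gr(A+B,K)\oplus\Delta(B)\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Consider a position $(A\vee B,S)$ such that $S\cap V(B)$ is a clique and $V(B)\subseteq(S)$. All later moves are in $A$. Each selected vertex of $B$ is, and remains, adjacent to all other selected vertices. By Lemma~\ref{lem-closure}, a vertex of $A$ thus enters the closure in $A\vee B$ exactly when it does so in $A$. Hence, $\gr(A\vee B,S)=\gr(A,S\cap V(A))$.

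This applies when $B$ is a single selected vertex, which proves (i). It also applies to $S=K\cup\{v\}$ when $v\in V(A)$ breaks $K$. Indeed, $v$ then has a non-neighbour in $K\cap V(A)$, and every vertex of $B$ is adjacent to both of them. Together with the symmetric case, this proves (ii).

In (iii), the breaking moves are the breaking moves in $A$ and all the moves in $B$. Their values are given by the rule for disjoint sums.
\end{proof}

\begin{proposition}
\label{prop-algorithm}
The value of a cograph on $n$ vertices with $c$ cliques can be computed in time polynomial in $n$ and $c$. In particular, the time is polynomial for cographs of bounded clique number.
\end{proposition}

\begin{proof}
Write the graph as an expression with binary unions and joins. Each of the $2n-1$ subexpressions $A$ is an induced subgraph. It thus has at most $c$ cliques, and these can be listed from those of its operands.

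Going bottom-up, we compute $\Br(A,K)$ and $\gr(A,K)$ for every clique $K$ of $A$, and then $\Delta(A)$. Lemma~\ref{lem-rules} gives the sets $\Br(A,K)$. The values $\gr(A,K)$, which are at most $n$, follow by taking the $\mex$, treating the cliques in order of decreasing size.
\end{proof}

\section{Parity situations}
\label{sec-parity}

A cograph with no induced $C_4$ is called \emph{trivially perfect}. This class contains complete graphs, stars and all threshold graphs. Every connected trivially perfect graph has a universal vertex~\cite{wolk}.

\begin{theorem}
\label{thm-parity}
If $G$ is a trivially perfect graph on $n$ vertices, then $\gr(G)=n\bmod 2$.
\end{theorem}

\begin{proof}
For a clique $K$ of $G$, let $r(G,K)=(n-|K|)\bmod 2$. We prove the theorem by induction on $n$, together with the following statement:
\begin{equation}
\label{eq-parity}
\gr(G,K)\neq 1-r(G,K)\quad\text{for every clique $K$ of $G$.}
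\end{equation}
Both statements are clear for $n\leq 1$. If $G$ is disconnected, then $K$ lies in one component, and both follow from the induction hypothesis and the rule for disjoint sums.

Assume now that $G=u\vee A$. If $u\in K$, then \eqref{eq-parity} follows from Lemma~\ref{lem-rules}(i). Otherwise, let $r=r(G,K)$. We show that $(G,K)$ has an option of value $1-r$. Since $r(A,K)=1-r$, the induction hypothesis gives $\gr(A,K)\neq r$, which leaves two cases.
\begin{itemize}
\item If $\gr(A,K)=1-r$, then selecting $u$ gives such an option.
\item If $\gr(A,K)\geq 2$, then $(A,K)$ has an option of value $1-r$. By \eqref{eq-parity} applied to $A$, no extending move reaches this value. Hence, $1-r\in\Br(A,K)=\Br(G,K)$.
\end{itemize}
This proves \eqref{eq-parity}. Applied to cliques of size one, it shows that no option of $G$ has value $n\bmod 2$. Selecting $u$ gives the value $\gr(A)=(n-1)\bmod 2$. Therefore, $\gr(G)=n\bmod 2$.
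\end{proof}

\section{Cographs with prescribed values}
\label{sec-values}

Once $C_4$ is allowed, the values become large. For $m$ a power of two, define connected cographs $Q_m$ by
\[
Q_1=K_1,\qquad Q_{2m}=3Q_m\vee 2Q_m .
\]
Thus, $Q_2=K_{3,2}$. The graph $Q_m$ has $m^{\log_2 5}$ vertices and clique number $m$.

\begin{lemma}
\label{lem-heap}
Let $K$ be a clique of $Q_m$.
\begin{enumerate}
\item[(i)] If $|K|$ is even, then $\gr(Q_m,K)=m$ and $\Br(Q_m,K)\subseteq[0,m)$.
\item[(ii)] If $|K|$ is odd, then $\gr(Q_m,K)<m$ and $\Br(Q_m,K)=[0,m)\setminus\{\gr(Q_m,K)\}$.
\end{enumerate}
In particular, $\gr(Q_m)=m$, the set of values of the options of $Q_m$ is $[0,m)$, and $\Delta(Q_m)=[m,2m)$.
\end{lemma}

\begin{proof}
The last sentence follows from (i) and (ii) for cliques of size $0$ and $1$. The lemma is clear for $m=1$. Assume that it holds for $m$, and let $A=3Q_m$ and $B=2Q_m$.

A nonempty clique $L$ of $A$ or of $B$ lies in one copy of $Q_m$. The other copies have total value $0$ in $A$ and $m$ in $B$, and their set of changes is $[m,2m)$. Lemma~\ref{lem-rules}(iii) and the induction hypothesis give the following table, where $a=\gr(Q_m,L)$.
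\[
\begin{array}{c|cc|cc}
 & \gr(A,L) & \Br(A,L) & \gr(B,L) & \Br(B,L)\\ \hline
|L|\text{ even} & m & [0,m) & 0 & [m,2m)\\
|L|\text{ odd} & a & [0,2m)\setminus\{a\} & m+a & [0,2m)\setminus\{m+a\}
\end{array}
\]
Let $K$ be a clique of $Q_{2m}=A\vee B$, with parts $K_A$ and $K_B$. By Lemma~\ref{lem-rules}(ii) and the table, $\Br(Q_{2m},K)\subseteq[0,2m)$. We show by downward induction on $|K|$ that $\gr(Q_{2m},K)$ is equal to $2m$ if $|K|$ is even, to $\gr(A,K_A)$ if only $|K_A|$ is odd, and to $\gr(B,K_B)$ if only $|K_B|$ is odd.

Suppose that only $|K_A|$ is odd, and let $a=\gr(A,K_A)<m$. Since $\Br(B,K_B)\subseteq[m,2m)$, we have $\Br(Q_{2m},K)=[0,2m)\setminus\{a\}$. Every extending move leads to the value $2m$, so $\gr(Q_{2m},K)=a$. The case where only $|K_B|$ is odd is the same, using $\gr(B,K_B)\in[m,2m)$ and $\Br(A,K_A)\subseteq[0,m)$. This gives (ii).

Suppose now that $|K|$ is even. Every option has value less than $2m$, and we must check that all these values occur. If both parts are odd, then the breaking moves reach all of them, because $\gr(A,K_A)\neq\gr(B,K_B)$.

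If both parts are even, then the moves in $A$ reach all of $[0,m)$. This follows from the table if $K_A\neq\emptyset$. If $K_A=\emptyset$, then selecting $v\in V(A)$ gives the value $\gr(A,\{v\})=\gr(Q_m,\{v\})$, which ranges over $[0,m)$. Likewise, the moves in $B$ reach all of $[m,2m)$. Hence, $\gr(Q_{2m},K)=2m$.
\end{proof}

So, whenever $n$ is a power of five, some connected cograph on $n$ vertices has value $n^{\log_5 2}$. The changes of $Q_m$ form a whole interval. The next result lets us choose them one by one below a given threshold.

\begin{theorem}
\label{thm-gadget}
Given a power of two $M\geq 2$ and a set $D\subseteq[1,M)$, one can construct, in time polynomial in $M$, a cograph $F$ such that
\[
\gr(F)=0,\qquad \Delta(F)=D\cup[M,2M),
\]
and $\gr(F,\{y\})\oplus\Delta(F)\subseteq\Br(F,\{y\})$ for every vertex $y$ of $F$.
\end{theorem}

\begin{proof}
Let $\delta\in[1,M)$. Form a disjoint union $A_\delta$ by taking, for each power of two $m<M$, three copies of $Q_m$ if $m$ occurs in the binary expansion of $\delta$, and two copies otherwise. Then $\gr(A_\delta)=\delta$. Let $R_\delta=u\vee A_\delta$.

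\begin{claim}
\label{clm-selector}
We have $\gr(R_\delta)=0$ and $\delta\in\Delta(R_\delta)\subseteq\{\delta\}\cup[M,2M)$.
\end{claim}

\begin{proof}
Let $K$ be a nonempty clique of $A_\delta$, lying in a copy of $Q_m$, and let $b=\gr(A_\delta,K)$. By Lemma~\ref{lem-heap}, $b<M$ and $\Br(A_\delta,K)\subseteq[0,M)$. The components avoiding $K$ include a copy of $Q_{m'}$ for every power of two $m'<M$, so their set of changes is $[1,M)$. Hence, $\Br(A_\delta,K)=b\oplus[1,M)=[0,M)\setminus\{b\}$.

In $(R_\delta,K)$, selecting $u$ gives the missing value $b$. So this move and the breaking moves reach exactly $[0,M)$, and $\gr(R_\delta,K)\geq M$. The remaining moves extend $K$ inside its copy of $Q_m$. A value exceeds the largest value of an option by at most one, so downward induction on $|K|$ gives $\gr(R_\delta,K)\leq M+m-|K|<2M$.

Thus, the first move $u$ leads to the value $\delta\neq 0$, and every other first move leads to a value in $[M,2M)$.
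\end{proof}

Let $F$ be the disjoint union of $2Q_M$ and of the graphs $2R_\delta$ for $\delta\in D$. It has $O(M^{1+\log_2 5})$ vertices. Its value and its changes are given by Lemma~\ref{lem-heap} and Claim~\ref{clm-selector}. Since each component appears twice, removing the component containing $y$ does not alter the set of changes. The last property then follows from Lemma~\ref{lem-rules}(iii).
\end{proof}

\section{PSPACE-completeness on cographs}
\label{sec-hardness}

The idea of the reduction is as follows. A clique $\{u_1,\ldots,u_n\}$ records a position of \NK. The gadgets of Theorem~\ref{thm-gadget} are placed so that the values of the breaking moves depend on this position. If it is legal, then every value below a threshold $k$ is the value of an option. Otherwise, so many of these values are missing that the $\mex$ is below $k$. Adding a copy of $Q_k$ lets the opponent take advantage of the second case.

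\begin{theorem}
\label{thm-main}
Deciding the outcome of \CGG is PSPACE-complete, even on cographs with a universal vertex.
\end{theorem}

\begin{proof}
The problem is in PSPACE, since a play has at most one move per vertex and the closure can be computed in polynomial time.

In \NK, the players take turns adding a vertex to an initially empty independent set of a graph $\Gamma$, and the last player to move wins. Deciding the outcome is PSPACE-complete~\cite{schaefer}. Given $\Gamma$, we construct a cograph $W$ that is \outN for \CGG if and only if $\Gamma$ is \outP for \NK. This suffices, as PSPACE is closed under complement.

\medskip
\noindent\textbf{An auxiliary game.} Let $V(\Gamma)=\{2,\ldots,\ell\}$, and let $n$ be the even number in $\{\ell+1,\ell+2\}$. A set $U\subseteq\{1,\ldots,n\}$ is \emph{allowed} if it is empty, or if it is the union of $\{1\}$ and an independent set of $\Gamma$. In the auxiliary game, a move adds one element to an allowed set so that it remains allowed. Let $\alpha(U)$ be the value of $U$ in this game. The only option of $\emptyset$ is $\{1\}$, from which the game is \NK on $\Gamma$. Hence,
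\begin{equation}
\label{eq-alpha}
\alpha(\emptyset)=1\text{ if $\Gamma$ is $\mathcal{P}$,}\qquad \alpha(\emptyset)=0\text{ if $\Gamma$ is $\mathcal{N}$.}
\end{equation}

For $1\leq i\leq n+1$, let
\[
p_i(U)=|\{i,\ldots,n\}\setminus U|\bmod 2 .
\]
Then $p_{n+1}(U)=0$, and $i\in U$ if and only if $p_i(U)=p_{i+1}(U)$. A \emph{pattern} is a map $\pi$ from a subset of $\{1,\ldots,n\}$ to $\{0,1\}$. The set $U$ \emph{matches} $\pi$ if $p_i(U)=\pi(i)$ for every $i$ in the domain of $\pi$.

A set fails to be allowed exactly when it contains some $i>\ell$, or contains some $i\geq 2$ but not $1$, or contains both ends of some edge of $\Gamma$. Each of these $O(n^2)$ conditions involves at most two elements, hence at most four of $p_1,\ldots,p_n$. It is therefore a disjunction of at most $16$ patterns. We obtain a set $\Pi$ of $O(n^2)$ patterns such that $U$ is allowed if and only if it matches none of them. We express the condition $n\in U$ by the pattern $\pi^*$ with domain $\{n\}$ and $\pi^*(n)=0$, so that $\pi^*\in\Pi$.

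\medskip
\noindent\textbf{The construction.} Let $k$ be the least power of two with $k/8-1\geq(n+5)|\Pi|$. Assign a pattern $\pi_t\in\Pi$ to each $t\in[1,k/8)$, using each pattern at least $n+5$ times. Define the following subsets of $[1,k)$, where $t$ ranges over $[1,k/8)$:
\begin{align*}
C_0&=\{1,6,7\},\\
C_i&=\bigcup_{t\,:\,\pi_t(i)=1}\{8t+2,8t+3\}\;\cup\bigcup_{t\,:\,\pi_t(i)=0}\{8t+4,8t+5\}\qquad(1\leq i\leq n),\\
C_{n+1}&=\{4,5\}\cup\bigcup_{t}\{8t,8t+1,8t+4,8t+5,8t+6,8t+7\}.
\end{align*}
For $0\leq i\leq n+1$, let
\[
D_i=C_i\cup(k\oplus C_i)\cup[2k,4k),
\]
and let $F_i$ be the cograph given by Theorem~\ref{thm-gadget}, with $M=2k$, such that $\Delta(F_i)=D_i$. Note that
\begin{equation}
\label{eq-closed}
\begin{aligned}
&k\oplus D_i=D_i &&\text{for all } i\geq 0,\\
&1\oplus D_i=D_i\ \text{ and }\ D_i\cap\{0,1,6,7\}=\emptyset &&\text{for all } i\geq 1.
\end{aligned}
\end{equation}
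Let $X=2Q_2$. With new vertices $u_0,\ldots,u_n,w$, define (see Figure~\ref{fig-cotree}):
\begin{gather*}
J_{n+1}=X,\qquad G_i=J_i+F_i\quad(1\leq i\leq n+1),\qquad J_i=u_i\vee G_{i+1}\quad(1\leq i\leq n),\\
H=u_0\vee(G_1+F_0),\qquad W=w\vee(H+Q_k).
\end{gather*}
The graph $W$ is a cograph in which $w$ is universal. Since $k=O(n^3)$, it can be constructed in polynomial time.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[xscale=1.2]
\foreach \I/\op/\leaf in {0/\vee/w, 1/+/{Q_k}, 2/\vee/{u_0}, 3/+/{F_0}, 4/+/{F_1}, 5/\vee/{u_1}, 7/+/{F_n}, 8/\vee/{u_n}, 9/+/{F_{n+1}}} {
  \node[draw,circle,inner sep=1.5pt] (n\I) at (\I,0) {$\op$};
  \node (l\I) at (\I,-1) {$\leaf$};
  \draw (n\I) -- (l\I);
}
\foreach \I/\lab in {0/W, 2/H, 4/{G_1}, 5/{J_1}, 7/{G_n}, 8/{J_n}, 9/{G_{n+1}}} {
  \node at (\I,0.6) {$\lab$};
}
\node (d) at (6,0) {$\cdots$};
\node (X) at (10,0) {$X$};
\draw (n0) -- (n1) -- (n2) -- (n3) -- (n4) -- (n5) -- (d) -- (n7) -- (n8) -- (n9) -- (X);
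\end{tikzpicture}
\caption{The cograph $W$. Each circle combines the graph below it with the graph on its right.}
\label{fig-cotree}
\end{figure}

\medskip
\noindent\textbf{The values in $G_1$.} We first compute the values in $X$, using Lemmas~\ref{lem-rules}(iii) and~\ref{lem-heap}. We have $\gr(X)=0$. For a vertex $x$, the value $h=\gr(X,\{x\})$ is $2$ or $3$, and $\Br(X,\{x\})=[0,4)\setminus\{h\}$. For an edge $\{x,x'\}$, we have $\gr(X,\{x,x'\})=0$ and $\Br(X,\{x,x'\})=\{2,3\}$. There are no larger cliques in $X$.

Call a clique $K$ \emph{plain} if $K\subseteq V(X)\cup\{u_1,\ldots,u_n\}$. A plain clique is \emph{active} if it contains exactly one vertex $x$ of $X$, and in this case we let $h(K)=\gr(X,\{x\})$. The other plain cliques, including the empty one, are \emph{idle}. For a plain clique $K$ and $1\leq i\leq n+1$, we write
\[
U(K)=\{j:u_j\in K\},\quad p_i(K)=p_i(U(K)),\quad K_i=K\cap V(J_i),\quad g_i(K)=\gr(J_i,K_i).
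\]
Since $\gr(F_i)=0$, we also have $g_i(K)=\gr(G_i,K_i)$. Repeated use of Lemma~\ref{lem-rules} gives
\begin{equation}
\label{eq-breakJ}
\Br(J_j,K_j)=\Br(X,K_{n+1})\;\cup\bigcup_{i>j,\;K_i\neq\emptyset}\big(g_i(K)\oplus D_i\big).
\end{equation}

The next claim deals with cliques that enter one of the gadgets.

\begin{claim}
\label{clm-side}
Let $1\leq i\leq n+1$, and assume that $\gr(J_i)\in\{0,1\}$. Let $Z$ be either $H$ or a graph $J_j$ with $j<i$. If $K$ is a clique of $Z$ consisting of one vertex $y$ of $F_i$ and possibly some vertices $u_s$ with $s<i$, then $\{0,1,k\}\subseteq\Br(Z,K)$.
\end{claim}

\begin{proof}
Let $\delta=\gr(F_i,\{y\})$, which belongs to $D_i$. By Theorem~\ref{thm-gadget} and Lemma~\ref{lem-rules}(iii), the set $\Br(G_i,\{y\})$ contains $\gr(J_i)\oplus\delta\oplus D_i$. By \eqref{eq-closed}, for each $a\in\{0,1,k\}$, the number $\gr(J_i)\oplus\delta\oplus a$ is in $D_i$. Hence, $\{0,1,k\}\subseteq\Br(G_i,\{y\})$.

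The graph $Z$ is obtained from $G_i$ by joining single vertices and adding graphs of value $0$. By Lemma~\ref{lem-rules}, neither operation removes a value from $\Br$.
\end{proof}

We can now show that $g_j(K)$ records the parity $p_j(K)$.

\begin{claim}
\label{clm-values}
For every plain clique $K$ and every $1\leq j\leq n+1$,
\[
g_j(K)=\begin{cases}
p_j(K)&\text{if $K$ is idle,}\\
h(K)&\text{if $K$ is active and $p_j(K)=0$,}\\
4&\text{if $K$ is active and $p_j(K)=1$.}
\end{cases}
\]
\end{claim}

\begin{proof}
We use downward induction on $j$ and, for fixed $j$, downward induction on $|K_j|$. The case $j=n+1$ is the computation in $X$ above. Let $j\leq n$. In the position $(J_j,K_j)$, selecting a vertex $u_i$ flips $p_j$ and does not change $K\cap V(X)$. Such a move exists whenever $p_j(K)=1$.

Suppose that $K$ is idle. By the induction hypothesis, $g_i(K)\in\{0,1\}$ for all $i>j$. So, by \eqref{eq-closed} and \eqref{eq-breakJ}, no breaking move reaches $0$ or $1$. An extending move in $X$ gives an active clique, whose value is at least $2$. An extending move in some $F_i$, with $i>j$, also gives a value of at least $2$. This follows from Claim~\ref{clm-side}, which applies because $\gr(J_i)=g_i(\emptyset)\in\{0,1\}$. The remaining moves select a vertex $u_i$ and give the value $1-p_j(K)$. Hence, $g_j(K)=p_j(K)$.

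Suppose that $K$ is active, and let $h=h(K)$. By the induction hypothesis, $g_i(K)\in\{h,4\}$ for all $i>j$. Since $h\oplus 4\in\{6,7\}$, it follows from \eqref{eq-closed} and \eqref{eq-breakJ} that the breaking moves reach neither $h$ nor $4$. They do reach all of $[0,4)\setminus\{h\}$. An extending move in $X$ gives an idle clique, whose value is $0$ or $1$. No vertex of a graph $F_i$ extends $K$, as it is not adjacent to $X$. The remaining moves select a vertex $u_i$. They give the value $4$ if $p_j(K)=0$, and the value $h$ if $p_j(K)=1$. The $\mex$ is $h$ in the first case and $4$ in the second.
\end{proof}

In particular, Claim~\ref{clm-side} applies to every $i\geq 1$. Since $n$ is even, we also have $\gr(G_1)=0$.

\medskip
\noindent\textbf{The values in $H$.} If $K$ is a plain clique that meets $X$, then Lemma~\ref{lem-rules} and \eqref{eq-breakJ} give
\begin{equation}
\label{eq-breakH}
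\Br(H,K)=\Br(X,K_{n+1})\cup\big(g_1(K)\oplus D_0\big)\cup\bigcup_{i=1}^{n+1}\big(g_i(K)\oplus D_i\big).
\end{equation}
Such a clique has at most $n+4$ extending moves in $H$, namely $u_0,\ldots,u_n$ and at most three vertices of $X$. Therefore,
\begin{equation}
\label{eq-count}
\text{if at least $n+5$ values in $[0,k)$ are missing from $\Br(H,K)$, then $\gr(H,K)<k$.}
\end{equation}

Call a nonempty clique $K$ of $H$ \emph{refuted} if $\gr(H,K)<k$ or $k\in\Br(H,K)$. Call it \emph{legal} if it is active and $U(K)$ is allowed.

\begin{claim}
\label{clm-test}
An active clique is refuted if and only if it is not legal.
\end{claim}

\begin{proof}
Let $K$ be active, and write $h=h(K)$ and $g_i=g_i(K)$. By Claim~\ref{clm-values}, $g_i\in\{h,4\}$ for all $i$, and $g_{n+1}=h$. Since $g_i<8$, the map $\delta\mapsto g_i\oplus\delta$ preserves each interval $[8t,8t+8)$. On the residues modulo $8$, it acts as follows.
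\[
\begin{array}{c|cccc}
 & \{0,1\} & \{2,3\} & \{4,5\} & \{6,7\}\\ \hline
g_i=h & \{2,3\} & \{0,1\} & \{6,7\} & \{4,5\}\\
g_i=4 & \{4,5\} & \{6,7\} & \{0,1\} & \{2,3\}
\end{array}
\]
We examine three ranges of values, using \eqref{eq-breakH}.
\begin{enumerate}
\item \emph{The value $k$.} It belongs to $\Br(H,K)$ only if $g_1\in C_0$ or $g_i\in C_i$ for some $i\geq 1$. But $C_0$ contains none of $2,3,4$, the sets $C_1,\ldots,C_n$ have no element below $8$, and $h\notin C_{n+1}$. So $k\notin\Br(H,K)$.

\item \emph{The values in $[0,8)$.} All of them are values of options of $(H,K)$. Breaking moves in $X$ reach $0$ and $1$. The move $u_0$ and the moves in $F_0$ reach $g_1\oplus\{0,1,6,7\}=\{2,3,4,5\}$. The moves in $F_{n+1}$ reach $h\oplus\{4,5\}=\{6,7\}$.

\item \emph{The values in $[8t,8t+8)$, for $t\in[1,k/8)$.} Among these, the moves in $F_{n+1}$ reach exactly $8t+2,\ldots,8t+7$. The only other contributions to $\Br(H,K)$ come from the graphs $F_i$ with $i$ in the domain of $\pi_t$. By the table, $F_i$ contributes $\{8t,8t+1\}$ if $p_i(K)\neq\pi_t(i)$, and $\{8t+6,8t+7\}$ if $p_i(K)=\pi_t(i)$. So $8t$ and $8t+1$ both belong to $\Br(H,K)$ if $U(K)$ does not match $\pi_t$, and neither does if it matches.
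\end{enumerate}
If $K$ is legal, then $U(K)$ matches no pattern. Every value in $[0,k)$ is then the value of an option, so $\gr(H,K)\geq k$. Since $k\notin\Br(H,K)$, the clique $K$ is not refuted.

If $K$ is not legal, then $U(K)$ matches $\pi_t$ for at least $n+5$ indices $t$. Hence, $\gr(H,K)<k$ by \eqref{eq-count}.
\end{proof}

\begin{claim}
\label{clm-other}
Every clique of $H$ of size one, and every clique obtained from a legal clique by an extending move in $H$, is either legal or refuted.
\end{claim}

\begin{proof}
Consider first a clique $\{v\}$.
\begin{itemize}
\item If $v$ is in $X$, then $\{v\}$ is legal, since $\emptyset$ is allowed.
\item If $v=u_0$, then $\gr(H,\{v\})=\gr(G_1+F_0)=0<k$.
\item If $v=u_i$ with $i\geq 1$, then $\gr(G_1,\{v\})=1$ by Claim~\ref{clm-values}. So $\Br(H,\{v\})$ contains $1\oplus D_0$, which contains $k$.
\item If $v$ is in $F_i$ with $i\geq 1$, then $k\in\Br(H,\{v\})$ by Claim~\ref{clm-side}.
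\item If $v$ is in $F_0$, let $\delta=\gr(F_0,\{v\})\in D_0$. Since $\gr(G_1)=0$, Theorem~\ref{thm-gadget} and Lemma~\ref{lem-rules} show that $\Br(H,\{v\})$ contains $\delta\oplus D_0$. This set contains $k$ by \eqref{eq-closed}.
\end{itemize}
Now let $K$ be legal, and let $K'=K\cup\{v\}$ be a larger clique of $H$.
\begin{itemize}
\item If $v=u_i$ with $i\geq 1$, then $K'$ is active, and Claim~\ref{clm-test} applies.
\item If $v=u_0$, then $\gr(H,K')=g_1(K)\leq 4<k$.
\item Otherwise, $v$ is in $X$, so $K'$ is idle and $g_i(K')\in\{0,1\}$ for all $i$. For each $t$ with $\pi_t=\pi^*$, no set $D_i$ contains $8t+2$ or $8t+3$, because $\pi^*$ never takes the value $1$. By \eqref{eq-breakH}, these values are missing from $\Br(H,K')$. There are at least $n+5$ such indices $t$, so $\gr(H,K')<k$ by \eqref{eq-count}.\qedhere
\end{itemize}
\end{proof}

\medskip
\noindent\textbf{The outcome of $W$.} Let $K$ be a nonempty clique of $H$. By Lemmas~\ref{lem-rules} and~\ref{lem-heap}, selecting $w$ in $(W,K)$ gives the value $\gr(H,K)\oplus k$, and
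\[
\Br(W,K)=\big(\Br(H,K)\oplus k\big)\cup\big(\gr(H,K)\oplus[0,k)\big).
\]
All other moves extend $K$ in $H$. Hence, $(W,K)$ has a winning breaking move if and only if $K$ is refuted. Note also that $\gr(H,K)\neq k$ when $K$ is refuted.

\begin{claim}
\label{clm-simulation}
Let $K$ be a legal clique. Then $\gr(H,K)=k$ if and only if $\alpha(U(K))=0$. Moreover, $(W,K)$ is \outP if and only if $\alpha(U(K))=1$.
\end{claim}

\begin{proof}
We use downward induction on $|K|$. The legal cliques extending $K$ by one vertex correspond exactly to the options of $U(K)$ in the auxiliary game. By Claim~\ref{clm-other}, the other cliques extending $K$ by one vertex of $H$ are refuted. By Claim~\ref{clm-test}, $K$ itself is not refuted, so $\gr(H,K)\geq k$ and $k\notin\Br(H,K)$.

Therefore, $\gr(H,K)=k$ if and only if no legal extension has value $k$ in $H$. By induction, this means that no option of $U(K)$ has value $0$, that is, $\alpha(U(K))=0$.

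In $(W,K)$, no breaking move wins, and neither does a move to a refuted clique. By the first part, the move $w$ wins if and only if $\alpha(U(K))=0$. By induction, a move to a legal clique $K'$ wins if and only if $\alpha(U(K'))=1$. So $(W,K)$ is \outP if and only if $\alpha(U(K))\neq 0$ and no option of $U(K)$ has value $1$. This means that $\alpha(U(K))=1$.
\end{proof}

We can now conclude using \eqref{eq-alpha}. Fix a vertex $x$ of $X$. If $\alpha(\emptyset)=1$, then $x$ is a winning first move in $W$ by Claim~\ref{clm-simulation}.

Assume that $\alpha(\emptyset)=0$, and let $\gamma=\gr(H)$. We check that every first move in $W$ loses.
\begin{itemize}
\item A first move in $H$ gives a legal or a refuted clique, by Claim~\ref{clm-other}. In both cases the resulting position is \outN, by Claim~\ref{clm-simulation} and the remark preceding it.
\item The first move $w$ gives the value $\gamma\oplus k$. By Claim~\ref{clm-simulation}, the option $(H,\{x\})$ of $H$ has value $k$. So $\gamma\neq k$, and this move loses.
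\item Consider a first move $z$ in $Q_k$, and let $a=\gr(Q_k,\{z\})<k$. If $\gamma=a$, then the second player wins by selecting $w$. If $\gamma>a$, then they select a vertex of $H$ that brings the value of $H$ to $a$. If $\gamma<a$, then Lemma~\ref{lem-heap}(ii) gives a breaking move in $Q_k$ that brings its value to $\gamma$. In the last two cases the move breaks $\{z\}$, and it reaches the value $0$ by Lemma~\ref{lem-rules}.
\end{itemize}
Hence, $W$ is \outN if and only if $\alpha(\emptyset)=1$, that is, if and only if $\Gamma$ is \outP for \NK.
\end{proof}

In a cograph, the induced paths, the shortest paths and the induced paths with at most two edges are the same. Theorem~\ref{thm-main} therefore also holds for the closed interval games of~\cite{costa} in which shortest paths are replaced by induced paths, or by induced paths with at most $r$ edges for a fixed $r\geq 2$.

\section{Future research}
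\label{sec-future}

We showed that \CGG is PSPACE-complete on cographs, and that forbidding either an induced $C_4$ or a fixed complete graph makes it solvable in polynomial time. It would be interesting to know which other forbidden induced subgraphs have this effect. Our reduction also nests unions and joins to an unbounded depth, and we do not know the complexity when this depth is bounded.

Theorem~\ref{thm-parity} only concerns the initial position. Can the value of a trivially perfect graph with one selected vertex be computed in polynomial time? This question could be a first step towards interval graphs, which contain trivially perfect graphs.

Finally, the value of a graph on $n$ vertices is at most $n$, and Lemma~\ref{lem-heap} gives cographs of value $n^{\log_5 2}\approx n^{0.43}$. The right order of growth for cographs remains to be determined.

\begin{thebibliography}{99}

\bibitem{araujo26}
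Ara\'ujo, S.N., Benevides, F., Martins, N., Nisse, N., Sampaio, R.: The closed hull game and the closed interval game. In: FUN 2026. LIPIcs, vol.~366, article~4 (2026)

\bibitem{araujo24}
Ara\'ujo, S.N., Brito, J.M., Folz, R., de Freitas, R., Sampaio, R.M.: Graph convexity impartial games: complexity and winning strategies. Theoretical Computer Science \textbf{998}, 114534 (2024)

\bibitem{bodlaender}
Bodlaender, H.L., Kratsch, D.: Kayles and nimbers. Journal of Algorithms \textbf{43}(1), 106--119 (2002)

\bibitem{buckley}
Buckley, F., Harary, F.: Closed geodetic games for graphs. Congressus Numerantium \textbf{47}, 131--138 (1985)

\bibitem{burke}
Burke, K., Ferland, M., Teng, S.-H.: Winning the war by (strategically) losing battles: settling the complexity of Grundy-values in Undirected Geography. arXiv:2106.02114 (2021)

\bibitem{corneil}
Corneil, D.G., Lerchs, H., Stewart Burlingham, L.: Complement reducible graphs. Discrete Applied Mathematics \textbf{3}(3), 163--174 (1981)

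\bibitem{costa}
Costa, E., Almeida, L., Sampaio, R.: Hull games of induced path convexities in graphs. arXiv:2609.30302 (2026)

\bibitem{dailly}
Dailly, A., Gahlawat, H., Myint, Z.M.: The Closed Geodetic Game: algorithms and strategies. arXiv preprint (2024). Short version in IWOCA 2025

\bibitem{harary}
Harary, F.: Convexity in graphs: achievement and avoidance games. Annals of Discrete Mathematics \textbf{20}, 323 (1984)

\bibitem{hon}
Hon, W.-K., Kloks, T., Liu, F.-H., Liu, H.-H., Wang, T.-M.: $P_3$-games. arXiv:1608.05169 (2016)

\bibitem{schaefer}
Schaefer, T.J.: On the complexity of some two-person perfect-information games. Journal of Computer and System Sciences \textbf{16}(2), 185--225 (1978)

\bibitem{siegel}
Siegel, A.N.: Combinatorial Game Theory. American Mathematical Society (2013)

\bibitem{wolk}
Wolk, E.S.: A note on ``The comparability graph of a tree''. Proceedings of the American Mathematical Society \textbf{16}(1), 17--20 (1965)

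\end{thebibliography}

\end{document}
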